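# Correlation-Aware Object Placement with Nearly Exact Node Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Objects that are often requested together should share a node, provided that the node can hold them. Zhong, Shen, and Seiferas formalized this goal as Capacity-Constrained Assignment and gave an algorithm that respects capacities in expectation only. This paper bounds the actual load of every node. Consider a feasible instance with $t$ objects of arbitrary sizes and $n$ nodes of arbitrary capacities. For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm that exceeds no capacity by more than a factor $1+\epsilon$. Its communication cost is $O_\epsilon(\sqrt{\log t\log n})$ times the optimum under the original capacities. The ratio is $O_\epsilon(1)$ when the correlation graph excludes a fixed minor. For unequal capacities, these ratios previously required a load factor of $5+\epsilon$, and the best ratio at load factor $1+\epsilon$ was $O_\epsilon(\log t)$. When the size of an object may depend on its host, we obtain the same ratios with load factor $2+\epsilon$, again improving on $5+\epsilon$. Both results are black-box reductions to weighted small-set expansion.

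## 1 Introduction

A distributed system pays for communication whenever one operation touches objects on different nodes. Putting all objects on a single node would remove this cost, so the difficulty of object placement comes from the node capacities. A cost guarantee must therefore be read together with the load guarantee that accompanies it.

Zhong, Shen, and Seiferas [14] defined the *Capacity-Constrained Assignment* (CCA) problem. Their main theorem states that a rounded linear program has optimal expected cost, and a companion theorem bounds the expected load of each node. The actual loads can be much larger. On a connected instance, every run of their algorithm puts all objects on one node (Section 4).

Later work, under the name *nonuniform graph partitioning*, bounds the load of every node by a fixed multiple of its capacity. We call this multiple the *load factor*. Until now, the best approximation ratio and the best load factor came from different algorithms. We achieve both together, for arbitrary object sizes. Table 1 gives the comparison.

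| | Load factor | Ratio, general graphs | Ratio, fixed excluded minor |
|---|---|---|---|
| Krauthgamer et al. [9] | $O(1)$ | $O(\log t)$ | $O(\log t)$ |
| Makarychev and Makarychev [11]† | $5+\epsilon$ | $O(\sqrt{\log t\log n})$ | $O(1)$ |
| Olver, Räcke, and Schmid [12] | $1+\epsilon$ | $O(\log t)$ | $O(\log t)$ |
| **Theorem 1** | $1+\epsilon$ | $O(\sqrt{\log t\log n})$ | $O(1)$ |
| **Theorem 2**† | $2+\epsilon$ | $O(\sqrt{\log t\log n})$ | $O(1)$ |

*Table 1. Polynomial-time guarantees for feasible instances with $t$ objects, $n$ nodes, and fixed $\epsilon$. Rows marked † allow node-dependent object sizes.*

On general graphs, Theorem 1 improves the ratio of [12] whenever $n=t^{o(1)}$. For fixed $\epsilon$ it is never asymptotically worse, because only the $t$ largest nodes are needed. On graphs with a fixed excluded minor, it replaces a logarithmic ratio by a constant for every $n$.

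Section 1.1 describes settings in which the load factor matters. Section 2 presents the algorithms, their analysis, and related work. Section 3 treats running time and two extensions. Section 4 examines the algorithm of [14], and Section 5 concludes.

### 1.1 Motivating Applications

The keyword index study in [14] has about 250,000 objects and at most 100 nodes. The objects differ widely in size, and a cluster assembled over several years also has nodes of different capacities. This is the setting of Theorem 1, with $n$ far smaller than $t$. A load factor of five would require an operator to leave four fifths of the storage out of the plan. A factor of $1+\epsilon$ requires only a small reserve.

Nodes may also use different storage formats, or take different times to serve the same object. The capacity consumed by an object then depends on its host. Theorem 2 covers this case.

## 2 Algorithmic Foundation

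### 2.1 Problem Definition and Main Results

Let $T$ be a set of $t\ge2$ objects and $N=\{1,\dots,n\}$ a set of $n\ge2$ nodes. Object $i$ has size $s(i)\ge0$, and node $k$ has capacity $c(k)>0$. A pair of objects has correlation $r(i,j)$ and communication overhead $w(i,j)$. The *correlation graph* $G$ on $T$ has an edge of weight $r(i,j)w(i,j)$ wherever this product is positive. All data are rational, and functions on objects extend to sets by summation. CCA asks for a placement $f:T\to N$ that solves

$$\text{minimize}\sum_{\{i,j\}:\,f(i)\ne f(j)}r(i,j)\,w(i,j)\qquad\text{subject to}\quad s(f^{-1}(k))\le c(k)\ \text{ for all }k. \tag{1}$$

With *node-dependent sizes*, each node has its own size function $s_k\ge0$, and its load is $s_k(f^{-1}(k))$.

We assume that the instance is feasible. Fix an optimal placement, with cost $\mathrm{OPT}$, and let $O_k$ be the set it puts on node $k$. For $S\subseteq Z\subseteq T$, let $\partial_Z(S)$ be the weight of the edges between $S$ and $Z\setminus S$, and write $\partial=\partial_T$. Let $\mathrm{OPT}(Z)$ be the weight of the edges inside $Z$ that the optimal placement cuts. Then

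$$\sum_k\partial_Z(O_k\cap Z)=2\,\mathrm{OPT}(Z). \tag{2}$$

The *cost* of a partition is the weight of the edges between its parts. The *atoms* of a family of sets are the classes of objects that belong to exactly the same members of the family.

Our algorithms use a subroutine for weighted small-set expansion. An **$(\alpha,\beta)$-oracle** receives $(Z,\sigma,\pi,b)$, where $Z\subseteq T$, the size $\sigma$ and the profit $\pi$ are nonnegative functions on $Z$, and $b>0$. Call $S^*\subseteq Z$ *admissible* if $\sigma(S^*)\le b$ and $\pi(S^*)>0$. If there is no admissible set, which can be checked on singletons, the oracle returns nothing. Otherwise it returns $S\subseteq Z$ with $\sigma(S)\le\beta b$, $\pi(S)>0$, and

$$\frac{\partial_Z(S)}{\pi(S)}\le\alpha\,\frac{\partial_Z(S^*)}{\pi(S^*)}\qquad\text{for every admissible }S^*.$$

The *range* of a call is $\sigma(Z)/b$. Throughout, $\alpha\ge1$ and $1\le\beta\le3/2$. We use two published results.

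**Fact 1** (Bansal et al. [3], Theorem 2.1(I), and Theorem 1.6 as proved in Section 2.3 there). *For fixed $\beta>1$ and calls of range at most $R$, where $R\ge2$, there is a randomized polynomial-time oracle with $\alpha=O_\beta(\sqrt{\log t\log R})$. If $G$ has no $K_{h,h}$ minor, there is one with $\alpha=O_\beta(h^2)$.*

To match the normalization in [3], add an isolated object of profit zero that raises the total size to $Rb$, and take $\rho=1/R$. We make polynomially many calls, so by repetition all of them succeed with high probability. We store their answers and treat the oracle as deterministic.

**Fact 2** (Lenstra, Shmoys, and Tardos [10]; Shmoys and Tardos [13]). *Suppose that item $Q$ has size $s_k(Q)$ on node $k$, and that $z\ge0$ satisfies $\sum_kz_{Q,k}=1$ for all $Q$. In polynomial time one can assign every item to a single node so that the load of each node $k$ is at most $\sum_Qz_{Q,k}s_k(Q)+\max\{s_k(Q):z_{Q,k}>0\}$.*

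**Theorem 1.** *Fix $\epsilon\in(0,1/2]$. Given a feasible CCA instance and an $(\alpha,\beta)$-oracle with $\beta\le3/2$, a randomized polynomial-time algorithm finds, with high probability, a placement that has load at most $(1+\epsilon)c(k)$ on every node $k$ and cost*

$$O\big(\alpha\,\epsilon^{-1}\log(1/\epsilon)\big)\cdot\mathrm{OPT}.$$

*All calls have range $O(n^2/\epsilon)$. Hence one may take $\alpha=O(\sqrt{\log t\log(n/\epsilon)})$ in general, and $\alpha=O(h^2)$ if $G$ has no $K_{h,h}$ minor.*

**Theorem 2.** *Fix $\epsilon\in(0,1/2]$. Given a feasible instance with node-dependent sizes and an $(\alpha,\beta)$-oracle with $\beta\le3/2$, a randomized polynomial-time algorithm finds, with high probability, a placement that has load at most $(1+\beta+\epsilon)c(k)$ on every node $k$ and cost $O(\alpha\epsilon^{-4})\cdot\mathrm{OPT}$.*

*All calls have range $O(n/\epsilon)$. Hence load factor $2+\epsilon$ is achievable with ratio $O_\epsilon(\sqrt{\log t\log n})$ in general, and with ratio $O_\epsilon(h^2)$ if $G$ has no $K_{h,h}$ minor.*

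Some slack is necessary in Theorem 1. At load factor $1$, no finite ratio is possible unless P = NP, even with unit sizes and equal capacities [1]. Theorem 2 contains makespan scheduling on unrelated machines as the case without edges. Any constant load factor below $2$ would therefore improve the classical bound of [10], and a recent preprint gives conditional evidence that this is impossible [2].

### 2.2 A Polynomial-Time, Randomized Solution

The main obstacle is that we do not know whether an object belongs on a large node or a small one. A placement with constant load factor gives a first guess. We refine it until few objects lie in parts much larger than their optimal node. After that, each part only needs to be explored over a bounded range of sizes, and dynamic programming can finish the placement.

We assume that $1/\epsilon$ is an integer and $\epsilon\le1/4$. We prove a load factor of $1+O(\epsilon)$ and rescale $\epsilon$ at the end.

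**Step 0: Normalize.** Sort the nodes by nonincreasing capacity. Delete the nodes of capacity below $\epsilon c(1)/n$, and multiply $c(1)$ by $1+\epsilon$. The contents of the deleted nodes fit into this added space, and moving them there does not increase the cost. Let $1,\dots,m$ be the remaining nodes.

Put $\xi=\epsilon c(m)/t$. Replace $s(i)$ by $\lfloor s(i)/\xi\rfloor+1$ and $c(k)$ by $\lfloor(1+\epsilon)c(k)/\xi\rfloor$. Feasible placements remain feasible, so the optimum does not increase. A load factor $L$ in the new instance gives a load factor of at most $(1+\epsilon)^2L$ in the original one.

Through Section 2.3, all notation refers to the new instance. Its sizes and capacities are positive integers, and

$$t/\epsilon\le c(k)\le2nt/\epsilon^2,\qquad s(T)\le(2n^2/\epsilon)\,c(k). \tag{3}$$

Write $C_k=c(1)+\dots+c(k)$ and $C_0=0$.

**Step 1: Find a coarse placement.** Apply Theorem 2 with slack $1/2$. This gives a placement $f_0$ with load factor $3$ and cost $O(\alpha)\,\mathrm{OPT}$. The proof of Theorem 2, in Section 2.4, is independent of Theorem 1.

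**Step 2: List candidate refinements.** For $0\le j\le\lceil\log_2m\rceil$, let $V_j=2^jc(1)$ and define the *region*

$$Z_j=\{i\in T:\ V_j/2<C_{f_0(i)}\le V_j\}.$$

The regions partition $T$, each is a union of parts of $f_0$, and $s(Z_j)\le3V_j$.

Group the indices $k\in\{2,\dots,m\}$ by the value of $\lfloor\log_{1+\epsilon}C_{k-1}\rfloor$. Call the largest index of each group a *checkpoint*. Let $I_j$ be the set of checkpoints $k$ with $V_j/2<C_{k-1}<V_j/\epsilon$. Then $|I_j|=O(\epsilon^{-1}\log(1/\epsilon))$.

Run Algorithm 2.1 on each nonempty region $Z_j$, with index set $I_j$, once for every vector $\tau$. A *candidate* is obtained by choosing one output for each region and taking the common refinement with the partition of $f_0$. There are $n^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ candidates.

> **Algorithm 2.1: REFINE**$(Z,I,\tau)$
>
> **Input:** a set $Z$, a set $I$ of node indices, and $\tau\in\{0,1,\dots,1/\epsilon\}^I$.
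>
> Set $X_k\leftarrow Z$ for all $k\in I$. An index $k$ is *live* while $s(X_k)>\tau_k\,\epsilon\,s(Z)$.
>
> **While** some index is live:
> 1. For each $k\in I$, put $\pi_k(i)=s(i)\cdot|\{l\in I:\ l\le k,\ l\text{ is live},\ i\in X_l\}|$, and call the oracle on $(Z,s,\pi_k,c(k))$.
> 2. If no call returns a set, leave the loop. Otherwise choose the index $k$ whose returned set $S$ has the smallest ratio $\partial_Z(S)/\pi_k(S)$.
> 3. Record $S$, and set $X_l\leftarrow X_l\setminus S$ for all $l\in I$ with $l\le k$.
>
> **Return** the partition of $Z$ into the atoms of the recorded sets.

Every iteration shrinks some $X_l$, so there are at most $t|I|$ iterations.

**Step 3: Build trees.** For each part $P$ of each candidate $\mathcal P$, build a binary tree of sets with root $P$. A set $Q$ in this tree is *dust* if $s(Q)\le\epsilon s(P)/3$. Dust sets and singletons are leaves.

For any other $Q$, call the oracle on $(Q,s,s,s(Q)/2)$. The smallest object of $Q$ is admissible, so the oracle returns a nonempty set $S_Q$ with $s(S_Q)\le\frac34s(Q)$. The children of $Q$ are $S_Q$ and $Q\setminus S_Q$.

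A *pruning* is a partition of $T$ into sets from the trees of $\mathcal P$. We call these sets *clusters*. Its cost equals $\mathrm{cost}(\mathcal P)$ plus the sum of $\partial_Q(S_Q)$ over the sets $Q$ that it splits.

**Step 4: Choose and pack a pruning.** Let $q=1+\epsilon$. Define the *class* of a set $Q$ in the tree of $P$, and the class of a node $k$, by

$$a(Q)=\big\lceil\log_q\max\{s(Q),\ \epsilon s(P)/3\}\big\rceil,\qquad a(k)=\big\lceil\log_q(\epsilon c(k))\big\rceil.$$

A *plan* consists of:

- a pruning in which each cluster is marked *slotted* or *loose*;
- for each node $k$, a multiset of *slots*, each with an integer class $a>a(k)$ and size $q^a$;
- for each node $k$, an integer *room* $\rho_k\ge0$, such that $\rho_k$ and the slot sizes of $k$ sum to at most $(1+44\epsilon)c(k)$.

The cost of a plan is the cost of its pruning. A plan is *valid* if, for every integer $a$,

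$$\#\{\text{slotted clusters of class }a\}\le\#\{\text{slots of class }a\}, \tag{4}$$

$$\sum_{Q\text{ loose},\ a(Q)\ge a}s(Q)\ \le\sum_{k:\ a(k)\ge a}\rho_k. \tag{5}$$

The algorithm finds the cheapest valid plan over all candidates and converts it into a placement. Lemma 5 shows how to do both.

### 2.3 The Cost and Load Guarantees

Let $A_k=O_k\cup\dots\cup O_m$. For a partition $\mathcal P$, let $U_k$ be the union of its parts of size greater than $3c(k)$. We first show that some cheap candidate makes all the sets $U_k\cap A_k$ small.

**Lemma 1.** *Let $Z$ and $I$ be nonempty. For some $\tau$, Algorithm 2.1 ends with $s(X_k\cap A_k)\le2\epsilon s(Z)$ for all $k\in I$, and the recorded sets satisfy*

$$\sum_S\partial_Z(S)\le\frac{2\alpha}{\epsilon}\Big(1+\ln\frac{|I|}{\epsilon}\Big)\mathrm{OPT}(Z).$$

**Proof:** Define the *level* of $k$ as $\lceil s(X_k)/(\epsilon s(Z))\rceil$. In the algorithm, $k$ is live exactly when its level exceeds $\tau_k$.

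Consider a guided run in which liveness is instead decided by an observer who knows the optimal placement. All indices start live. The observer inspects a live index $k$ at the start, and again after each iteration that lowers its level. It retires $k$ permanently if it finds $s(X_k\cap A_k)\le2\epsilon s(Z)$. While the level stays the same, $X_k$ loses size less than $\epsilon s(Z)$. So at the start of each iteration, every live $k$ satisfies

$$s(X_k\cap A_k)>\epsilon s(Z)\ge\epsilon s(X_k). \tag{6}$$

Fix an iteration and let $\Phi=\sum_{l\text{ live}}s(X_l)$. For a node $v\ge\min I$, let $k(v)$ be the largest index of $I$ that is at most $v$. Then $s(O_v\cap Z)\le c(v)\le c(k(v))$, and by (6),

$$\sum_{v\ge\min I}\pi_{k(v)}(O_v\cap Z)=\sum_{l\text{ live}}s(X_l\cap A_l)>\epsilon\Phi.$$

By (2), one of the sets $O_v\cap Z$ is admissible for call $k(v)$ and has ratio at most $2\,\mathrm{OPT}(Z)/(\epsilon\Phi)$. Hence a set is returned, and the chosen pair $(k,S)$ satisfies

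$$\partial_Z(S)\le\frac{2\alpha}{\epsilon}\,\mathrm{OPT}(Z)\cdot\frac{\pi_k(S)}{\Phi}.$$

The next value $\Phi'$ of the potential is at most $\Phi-\pi_k(S)$. Thus $\pi_k(S)/\Phi$ is at most $1$ in the last iteration and at most $\ln(\Phi/\Phi')$ in every other. The potential starts at no more than $|I|s(Z)$. By (6), it exceeds $\epsilon s(Z)$ at the start of the last iteration. Summing over the iterations gives the cost bound.

The guided run ends only when all indices are retired, which gives the bound on $s(X_k\cap A_k)$. Finally, let $\tau_k$ be the level of $k$ when it is retired. Its level is strictly larger at all earlier times and no larger afterwards. With this $\tau$, the algorithm therefore reproduces the guided run. ∎

**Lemma 2.** *Some candidate $\mathcal P$ has cost $O(\alpha\epsilon^{-1}\log(1/\epsilon))\,\mathrm{OPT}$ and satisfies*

$$s(U_k\cap A_k)\le40\,\epsilon\,C_{k-1}\qquad(1\le k\le m). \tag{7}$$

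**Proof:** In each region, take the output given by Lemma 1. A region with $I_j=\emptyset$ is left whole. Edges between regions are already cut by $f_0$, and $\sum_j\mathrm{OPT}(Z_j)\le\mathrm{OPT}$. This gives the cost bound.

Since $\mathcal P$ refines $f_0$, we have $U_1=\emptyset$. Now let $k$ be a checkpoint. There are three kinds of region.

- Suppose $V_j/2\ge C_{k-1}$. Every $i\in Z_j$ has $f_0(i)\ge k$, so its part has size at most $3c(k)$. Such a region is disjoint from $U_k$.
- The regions with $V_j\le\epsilon C_{k-1}$ have total size at most $6\epsilon C_{k-1}$.
- Every other region has $k\in I_j$. An object of $Z_j\setminus X_k$ lies in a recorded set of size at most $\beta c(k)$, so it is not in $U_k$. By Lemma 1, the region contributes at most $2\epsilon s(Z_j)\le6\epsilon V_j$ to $s(U_k\cap A_k)$. These values $V_j$ are below $2C_{k-1}$, so they sum to less than $4C_{k-1}$.

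Hence $s(U_k\cap A_k)\le30\epsilon C_{k-1}$ at every checkpoint.

For any $k\ge2$, let $k'\ge k$ be the checkpoint of its group. Then $C_{k'-1}\le(1+\epsilon)C_{k-1}$ and $U_k\subseteq U_{k'}$. Also $s(A_k\setminus A_{k'})\le C_{k'-1}-C_{k-1}\le\epsilon C_{k-1}$. Therefore $s(U_k\cap A_k)\le(30(1+\epsilon)+1)\,\epsilon C_{k-1}\le40\epsilon C_{k-1}$. ∎

Fix this candidate. Say that node $k$ *owns* a set $Q$ if $s(Q\cap O_k)\ge(1-\epsilon)s(Q)$. Descend from each root, stopping at every set that is dust or has an owner. Singletons have owners, so this defines a pruning, which we call the *reference pruning*. Its clusters that are not dust are called *blocks*.

**Lemma 3.** *The reference pruning costs at most $\mathrm{cost}(\mathcal P)+\frac{2\alpha}{\epsilon}\big(1+3\ln\frac3\epsilon\big)\mathrm{OPT}$.*

**Proof:** Let $Q$ be a set that is split. It has no owner, so the sets $O_k\cap Q$ of size at most $s(Q)/2$ have total size more than $\epsilon s(Q)$. By (2) and the oracle guarantee,

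$$\partial_Q(S_Q)\le\frac{2\alpha}{\epsilon}\,\mathrm{OPT}(Q)\cdot\frac{s(S_Q)}{s(Q)}. \tag{8}$$

Since $s(S_Q)\le\frac34s(Q)$, either child $Q'$ of $Q$ satisfies $s(Q)-s(Q')\ge s(S_Q)/3$. Hence $s(S_Q)/s(Q)\le3\ln(s(Q)/s(Q'))$.

Fix an edge cut by the optimal placement. The split sets containing both of its ends, if there are any, form a path from a root $P$. The last of them is not dust, so its size exceeds $\epsilon s(P)/3$. The fractions $s(S_Q)/s(Q)$ along this path therefore sum to at most $3\ln(3/\epsilon)+1$. Summing (8) edge by edge proves the lemma. ∎

**Lemma 4.** *The reference pruning belongs to a valid plan.*

**Proof:** If a block $Q$ with owner $k$ has $a(Q)>a(k)$, mark it slotted and create a slot of class $a(Q)$ on $k$. This slot has size at most $q\,s(Q)$. Mark all other blocks and all dust clusters loose. Then (4) holds.

Let $d_k$ be the total size of the objects of $O_k$ that lie in dust clusters. Set

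$$\rho_k=(\text{total size of the loose blocks owned by }k)+d_k+\lceil40\epsilon c(k)\rceil.$$

The blocks owned by $k$ have total size at most $(c(k)-d_k)/(1-\epsilon)$, and $\epsilon c(k)\ge1$ by (3). So the room and slots of $k$ sum to at most

$$\frac{1+\epsilon}{1-\epsilon}\,(c(k)-d_k)+d_k+41\epsilon c(k)\le(1+44\epsilon)c(k).$$

To check (5), fix $a$. The nodes of class at least $a$ are $1,\dots,k-1$ for some $1\le k\le m+1$. Every loose block of class at least $a$ is owned by one of them and is counted in its room. It remains to show that the dust clusters of class at least $a$ have total size at most $\sum_{l<k}d_l+40\epsilon C_{k-1}$.

This is clear if $k=m+1$. Otherwise, let $Q$ be such a cluster, in the tree of $P$. From $a(Q)>a(k)$ we get $\epsilon s(P)/3>\epsilon c(k)$, so $Q\subseteq U_k$. The objects of these clusters that lie outside $A_k$ have total size at most $\sum_{l<k}d_l$. By (7), those inside $A_k$ have total size at most $40\epsilon C_{k-1}$. ∎

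**Lemma 5.** *For each candidate, a cheapest valid plan, if one exists, can be found in polynomial time. Every valid plan yields a placement of no greater cost with load factor $1+46\epsilon$.*

**Proof:** For each class $a$, keep two integer balances. The balance $u_a$ is the number of slots of class $a$ minus the number of slotted clusters of class $a$. The balance $u'_a$ is the room on nodes of class $a$ minus the size of the loose clusters of class $a$. A plan is valid exactly when, for all $a$,

$$u_a\ge0\qquad\text{and}\qquad\sum_{a'\ge a}u'_{a'}\ge0. \tag{9}$$

For some $W=O(\epsilon^{-1}\log(1/\epsilon))$, the choices made in the tree of $P$ affect only the classes in $[a(P)-W,a(P)]$. Likewise, the choices at node $k$ affect only $[a(k),a(k)+W]$. Call these intervals *windows*. By (3), the number of relevant classes and the absolute values of all partial balances are at most $(tn/\epsilon)^{O(1)}$.

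For every tree and node, tabulate the cheapest choice that produces each vector of contributions to its window. Each table has $(tn/\epsilon)^{O(W)}$ entries. The table of a node is found by enumeration, and its entries cost zero. The table of a tree is computed from the leaves up. A set $Q$ either becomes a cluster with one of the two marks, or is split. In the latter case we combine one entry from each child and pay $\partial_Q(S_Q)$.

Now sweep $a$ from the highest relevant class to the lowest. At stage $a$, process one at a time the trees and nodes whose window has upper end $a$. The state consists of the balances of classes $a-W,\dots,a$ and the single number $\sum_{a'>a}u'_{a'}$. We keep the cheapest partial plan for each state. No later stage affects class $a$ or a higher class. So at the end of the stage we can test (9) for $a$, discard the states that fail, and shift the window. There are $(tn/\epsilon)^{O(W)}$ states, and the sweep returns a cheapest valid plan.

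To obtain a placement, use (4) to put the slotted clusters into distinct slots of their own class. Lay the loose clusters along the positive real axis as consecutive intervals of length $s(Q)$, in order of nonincreasing class. Lay the rooms $\rho_1,\dots,\rho_m$ along the same axis. Both sequences start at $0$, and all intervals are open on the left and closed on the right.

Send each loose cluster $Q$ to the node $k$ whose interval contains its right endpoint. By (5), this node exists and has $a(k)\ge a(Q)$. Thus $s(Q)\le q^{a(k)}\le2\epsilon c(k)$. Only the first cluster sent to $k$ can extend outside the interval of $k$, so the loose load is at most $\rho_k+2\epsilon c(k)$. The total load is at most $(1+46\epsilon)c(k)$, and no cluster is divided. ∎

**Proof of Theorem 1:** By Lemmas 2–4, some candidate has a valid plan of cost $O(\alpha\epsilon^{-1}\log(1/\epsilon))\,\mathrm{OPT}$. There are polynomially many candidates. By Lemma 5, the algorithm finds a placement that is no more expensive. In the original instance its load factor is at most $(1+\epsilon)^2(1+46\epsilon)=1+O(\epsilon)$. The calls of Steps 1, 2, and 3 have range $O(n)$, at most $2n^2/\epsilon$, and $2$, respectively. Rescaling $\epsilon$ and applying Fact 1 with $\beta=3/2$ completes the proof. ∎

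### 2.4 Node-Dependent Object Sizes

We now prove Theorem 2. We first cover the objects fractionally by sets that almost fit on nodes. We then turn this cover into a partition whose parts can be assigned fractionally, and finish with Fact 2. Scale the edge weights to integers.

**Lemma 6.** *Let $k\in N$, $g:T\to\mathbb Q$, and $\lambda\ge0$. Suppose that some $S^*$ has $s_k(S^*)\le c(k)$ and $g(S^*)>(2\alpha+1)\lambda\,\partial(S^*)$. Then we can find a set $S$ with $s_k(S)\le\beta c(k)$ and $g(S)>\lambda\,\partial(S)$. This takes one maximum flow computation and one oracle call, on a set $M$ with $g(M)\ge0$.*

**Proof:** Give each edge of $G$ a capacity of $\lambda$ times its weight. Join a source to each object $i$ with capacity $\max\{g(i),0\}$, and join $i$ to a sink with capacity $\max\{-g(i),0\}$. Take a maximum flow, and let $M$ be the set of objects on the source side of a minimum cut.

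Let $\varphi(X)$ be the net flow leaving $X\subseteq T$ along edges of $G$. This function is additive, and $|\varphi(X)|\le\lambda\partial(X)$. Put $g'=g-\varphi$. The minimum cut is saturated, so $g'\ge0$ on $M$, $g'\le0$ outside $M$, and all edges leaving $M$ carry their full capacity outward. In particular, $g(M)=g'(M)+\lambda\partial(M)\ge0$.

We have

$$g'(S^*\cap M)\ge g'(S^*)>2\alpha\lambda\,\partial(S^*)\ge2\alpha\lambda\,\partial_M(S^*\cap M).$$

The call $(M,s_k,g',c(k))$ therefore returns a set $S\subseteq M$ with $s_k(S)\le\beta c(k)$ and $g'(S)>2\lambda\partial_M(S)$. Moreover, $\varphi(S)\ge\lambda(\partial(S)-\partial_M(S))-\lambda\partial_M(S)$. Adding the last two inequalities gives $g(S)>\lambda\partial(S)$. ∎

A *column* is a pair $(k,S)$ with $s_k(S)\le\beta c(k)$.

**Lemma 7.** *With calls of range at most $2n/\epsilon$, we can find in polynomial time a list of columns with weights $y_{k,S}\in[0,1]$ such that, for all $i\in T$ and $k\in N$,*

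$$\sum_{(l,S):\,i\in S}y_{l,S}\ge1,\qquad\sum_Sy_{k,S}\,s_k(S)\le(1+\epsilon)c(k),\qquad Y:=\sum_{(l,S)}y_{l,S}\,\partial(S)=O(\alpha)\,\mathrm{OPT}.$$

**Proof:** Take a guess $B$ for $\mathrm{OPT}$, put $B'=2(2\alpha+1)B$, and replace the third condition by $Y\le(1+\epsilon)B'$. By Farkas' lemma, this system has a nonnegative solution on a given family of columns exactly when the following system has no solution $\pi,p,\lambda\ge0$:

$$\pi(T)\ge1+(1+\epsilon)\Big(\sum_kp_kc(k)+\lambda B'\Big), \tag{10}$$

$$\pi(S)\le p_ks_k(S)+\lambda\,\partial(S)\qquad\text{for each column }(k,S)\text{ of the family}. \tag{11}$$

Given a nonnegative point that satisfies (10), put

$$p'_k=p_k+\frac{\epsilon\,\pi(T)}{2n\,c(k)},\qquad g_k=\pi-p'_ks_k.$$

Then $\sum_kp'_kc(k)+\lambda B'<\big(\frac1{1+\epsilon}+\frac\epsilon2\big)\pi(T)\le\pi(T)$. If $B\ge\mathrm{OPT}$, it follows from (2) that

$$\sum_k\big(g_k(O_k)-(2\alpha+1)\lambda\,\partial(O_k)\big)>0.$$

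So Lemma 6 applies to some $k$. Trying every $k$ yields a column that violates (11). The calls have the stated range, since $g_k(M)\ge0$ implies $s_k(M)\le\pi(T)/p'_k\le(2n/\epsilon)c(k)$.

Thus, when $B\ge\mathrm{OPT}$, we can find a violated constraint at every point. The ellipsoid method [5] then produces polynomially many columns for which (10)–(11) is infeasible. Solving the original system on these columns gives $y$, and weights above $1$ can be lowered to $1$. We try $B=0,1,2,4,\dots$, abandoning a guess if separation fails. The first successful guess is at most $2\,\mathrm{OPT}$. ∎

Call a partition $\mathcal Q$ of $T$ **$L$-packable** if there are numbers $z_{Q,k}\ge0$ such that, for all $Q\in\mathcal Q$ and $k\in N$,

$$\sum_lz_{Q,l}\ge1,\qquad z_{Q,k}=0\ \text{ if }s_k(Q)>\beta c(k),\qquad\sum_{Q'\in\mathcal Q}z_{Q',k}\,s_k(Q')\le Lc(k).$$

Such numbers can be found by linear programming. The partition into singletons is $(1+\epsilon)$-packable, with $z_{\{i\},k}=\sum_{S\ni i}y_{k,S}$, but it is expensive.

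Algorithm 2.2 mixes a packable partition with a fresh sample of columns. Object $i$ retains a fraction $x_i$ of its old assignment. Node $k$ spends a fraction $e_k$ of its space on retained assignments and offers the rest to the sample.

> **Algorithm 2.2: MIX**$(\mathcal Q,L,\eta)$
>
> **Input:** an $L$-packable partition $\mathcal Q$, where $L\ge1+\epsilon$, and $\eta\in(0,1]$.
>
> 1. Compute numbers $z$ for $\mathcal Q$. Put $H=\lceil256/\eta^4\rceil$ and $L'=(1+\eta)^2L$.
> 2. Make $H$ copies of each column $(k,S)$ from Lemma 7. *Draw* each copy independently with probability $y_{k,S}$.
> 3. Call node $k$ *overdrawn* if the sizes $s_k(S)$ of its drawn copies sum to more than $(1+\eta)HLc(k)$. *Keep* the drawn copies of all nodes that are not overdrawn.
> 4. For $x\in[0,1]^T$, define
> $$e_k(x)=\frac1{L'c(k)}\sum_{Q\in\mathcal Q}\sum_{i\in Q}x_i\,z_{Q,k}\,s_k(i),$$
> $$F_i(x)=\max\Big\{0,\ 1-\frac{1+\eta}{H}\sum_{\text{kept }(k,S):\ i\in S}\big(1-e_k(x)\big)\Big\}.$$
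> Let $x$ be the least fixed point of $F$.
>
> **Return** the atoms of the drawn sets, splitting each atom with $x>0$ further along $\mathcal Q$.

Step 4 is well defined. We have $0\le e_k\le(1+\eta)^{-2}$, and $F$ is a monotone map of $[0,1]^T$ into itself. By the Knaster–Tarski theorem, it has a least fixed point, which is also the least $x\in[0,1]^T$ with $x\ge F(x)$. These are linear constraints, so we find $x$ by minimizing $\sum_ix_i$. Since $F_i$ depends on $i$ only through the kept sets containing it, $x$ is constant on atoms.

**Lemma 8.** *The output $\mathcal Q'$ of Algorithm 2.2 is always $L'$-packable, and*

$$\mathbb E[\mathrm{cost}(\mathcal Q')]\le\tfrac12\,\mathrm{cost}(\mathcal Q)+HY.$$

**Proof:** For $Q'\in\mathcal Q'$, set

$$z'_{Q',k}=\frac{1+\eta}{H}\,(1-e_k(x))\cdot\#\{\text{kept }(k,S):\ Q'\subseteq S\}.$$

If the common value $x_{Q'}$ of $x$ on $Q'$ is positive, then $Q'$ lies in a single $Q\in\mathcal Q$, and we add $x_{Q'}z_{Q,k}$ to $z'_{Q',k}$. The inequality $x\ge F(x)$ gives $\sum_kz'_{Q',k}\ge1$. If $z'_{Q',k}>0$, then $Q'$ is contained in a set of $s_k$-size at most $\beta c(k)$. The fractional load of node $k$ is at most

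$$(1-e_k(x))(1+\eta)^2Lc(k)+e_k(x)L'c(k)=L'c(k).$$

So $\mathcal Q'$ is $L'$-packable.

An edge cut by $\mathcal Q'$ is either cut by a drawn set, or is cut by $\mathcal Q$ and has $x>0$ at its ends. Edges of the first kind have expected weight at most $HY$. It therefore suffices to prove $\Pr[x_i>0]\le1/2$ for every $i$.

Let $\nu_i$ be the number of drawn copies containing $i$, and let $\mu_i=\mathbb E\nu_i\ge H$. Define the *loss* $\ell_\gamma$ of a copy $\gamma=(k,S)$ to be $0$ if it is not drawn, $1$ if it is drawn but not kept, and $e_k(x)$ if it is kept. Put

$$\Delta_i=\frac1{\mu_i}\Big(\max\{0,\mu_i-\nu_i\}+\sum_{\gamma\ni i}\ell_\gamma\Big),\qquad D=\max_i\mathbb E\Delta_i,$$

where $\gamma\ni i$ ranges over the copies whose set contains $i$. The sum in $F_i(x)$ equals $\nu_i-\sum_{\gamma\ni i}\ell_\gamma$. It is nonnegative and at least $\mu_i(1-\Delta_i)$. Since $\mu_i\ge H$,

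$$x_i\le\max\{0,\ (1+\eta)\Delta_i-\eta\}. \tag{12}$$

In particular, $\mathbb Ex_i\le(1+\eta)D$. The numbers $z$ do not depend on the sample, so

$$\mathbb E\,e_k(x)\le\frac{D}{1+\eta}. \tag{13}$$

We next bound the expected loss of a copy $\gamma=(k,S)$, conditioned on its being drawn. The conditioned sample is distributed as $\Omega\cup\{\gamma\}$, where $\Omega$ is an unconditioned sample.

First consider the event that $\gamma$ is not kept. The total size of the other drawn copies of node $k$ has mean at most $HLc(k)$ and variance at most $\beta HLc(k)^2$. For $k$ to be overdrawn, this total must exceed its mean by at least $(\eta HL-\beta)c(k)\ge\eta HLc(k)/2$. By Chebyshev's inequality, this has probability at most $4\beta/(\eta^2HL)\le6/(\eta^2H)$.

Now suppose that $\gamma$ is kept in $\Omega\cup\{\gamma\}$. Then $k$ is not overdrawn in $\Omega$ either, and the status of every other node is the same in both samples. So every copy kept in $\Omega$ is also kept in $\Omega\cup\{\gamma\}$. Enlarging the kept family can only lower $F$, and hence can only lower its least fixed point. Thus $e_k(x)$ for $\Omega\cup\{\gamma\}$ is at most $e_k(x)$ for $\Omega$.

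Combining the two cases with (13), we get

$$\mathbb E\,\ell_\gamma\le y_{k,S}\Big(\frac6{\eta^2H}+\frac D{1+\eta}\Big).$$

Also $\mathbb E\max\{0,\mu_i-\nu_i\}\le\sqrt{\mathrm{Var}\,\nu_i}\le\sqrt{\mu_i}$. Therefore

$$D\le\frac1{\sqrt H}+\frac6{\eta^2H}+\frac D{1+\eta}\le\frac{\eta^2}8+\frac D{1+\eta},$$

which gives $D\le\eta(1+\eta)/8$. By (12) and Markov's inequality,

$$\Pr[x_i>0]\le\Pr\Big[\Delta_i>\frac{\eta}{1+\eta}\Big]\le\frac{(1+\eta)^2}8\le\frac12.\qquad∎$$

**Proof of Theorem 2:** Let $J$ be the least positive integer such that $2^J$ is at least four times the total edge weight. Start from the singletons and apply Algorithm 2.2 with $\eta=\epsilon/j^2$ for $j=J,J-1,\dots,1$, in that order. Each round computes its numbers $z$ afresh, so bit lengths remain polynomial.

By Lemma 8, the final partition is $L$-packable for

$$L=(1+\epsilon)\prod_{j\le J}(1+\epsilon/j^2)^2\le(1+\epsilon)e^{4\epsilon}=1+O(\epsilon).$$

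Its expected cost is at most

$$\frac14+\sum_{j=1}^J2^{1-j}\Big\lceil\frac{256j^8}{\epsilon^4}\Big\rceil Y=\frac14+O(\alpha\epsilon^{-4})\,\mathrm{OPT}.$$

With probability at least $1/2$, the cost is at most twice this bound. Both the cost and $\mathrm{OPT}$ are integers, so the cost is then $O(\alpha\epsilon^{-4})\,\mathrm{OPT}$, even if $\mathrm{OPT}=0$. We repeat and keep the cheapest partition.

Scale its numbers $z$ down so that $\sum_kz_{Q,k}=1$, and apply Fact 2 to its parts. No part is divided, and each load is at most $(L+\beta)c(k)$. Rescaling $\epsilon$ proves the first claim. The second follows by using slack $\epsilon/2$ and Fact 1 with $\beta=1+\epsilon/2$. ∎

### 2.5 Related Work

With unit sizes and equal capacities, CCA is the balanced partitioning problem. Krauthgamer, Naor, and Schwartz [8] obtained ratio $O(\sqrt{\log t\log n})$ at load factor $2$. At load factor $1+\epsilon$, Andreev and Räcke [1] obtained $O_\epsilon(\log^{1.5}t)$, and Feldmann and Foschini [4] obtained $O(\log t)$.

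For unequal capacities, Krauthgamer, Naor, Schwartz, and Talwar [9] obtained ratio $O(\log t)$ at a constant load factor by rounding a configuration linear program. The closest works to ours are its two successors. Makarychev and Makarychev [11] used semidefinite programming to reach the ratios in Table 1 at load factor $5+\epsilon$, and they introduced node-dependent sizes. Olver, Räcke, and Schmid [12] were the first to reach load factor $1+\epsilon$. Their result, stated for unit sizes, has ratio $O(\epsilon^{-1}\log t)$ and uses a refinement of Räcke's decomposition trees. Our dependence on $\epsilon$ is larger than theirs by a polylogarithmic factor in $1/\epsilon$.

Several of our components are borrowed. Building a tree of cuts and pruning it where one optimal part dominates is the idea of [1]. The sweep in Lemma 5 follows the scheme of Hochbaum and Shmoys [6] for machines of different speeds. The potential in Lemma 1 is analyzed as in greedy set cover. Fractional covers by small sets appear in [3, 9], and rounding by sampled sets appears in [7]. The idea of evicting earlier assignments to protect a capacity comes from [11].

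Two components are new to our knowledge. The first is the refinement in Lemmas 1 and 2. It confines each tree to a bounded range of sizes, which both removes a logarithmic loss in cost and makes the dynamic program polynomial. The second is the fixed-point mixing in Lemma 8. It keeps all fractional loads within $1+O(\epsilon)$ of capacity while losing only a constant factor in cost for fixed $\epsilon$.

## 3 Additional Systems Issues

### 3.1 Offline Computation Overhead

The algorithm of Theorem 1 takes time $(tn)^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ times a polynomial in the input length. The exponent comes from the candidate list and the dynamic program. The reduction in Theorem 2 is polynomial in both the input length and $1/\epsilon$. These are worst-case bounds, and we have not implemented either algorithm.

### 3.2 Operations on More Than Two Objects

Suppose that each operation requests at most $p$ objects, and that its cost is a weight times the number of nodes it touches beyond the first. Replace the operation by a star of edges of that weight on its objects. Under any placement, the star costs at least as much as the operation and at most $p-1$ times as much. Both theorems therefore apply to the resulting graph, with the same load factors and with ratios multiplied by $p-1$.

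### 3.3 Several Resources per Node

Suppose that each node limits $d$ resources. Following [11], let $s_k(i)$ be the largest fraction of any resource of node $k$ that object $i$ would consume, and set $c(k)=d$. Every placement that respects all resources is feasible in this instance. Theorem 2 then gives load factor $(2+\epsilon)d$ on every resource, compared with $(5+\epsilon)d$ in [11], at the same asymptotic cost ratio.

## 4 An Analytical Case Study

We now explain why a bound on expected loads is not enough. The relaxation in [14] has a fraction $x_{i,k}$ for each object and node. It charges an edge $\{i,j\}$ in proportion to $\sum_k|x_{i,k}-x_{j,k}|$.

On any feasible instance, the point $x_{i,k}=c(k)/\sum_lc(l)$ satisfies the relaxation and has value zero. If $G$ is connected, every optimal fractional solution therefore gives all objects the same fractions. The rounding in [14] compares all objects with a common threshold, so it places them all on one node. Repeating the rounding does not help.

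For example, take $t=nb$ unit-size objects on a cycle with unit edge weights, and $n$ nodes of capacity $b$. The optimum is $n$. The algorithm of [14] returns cost zero and load factor $n$ on every run. Since a cycle is planar, Theorem 1 returns cost $O_\epsilon(n)$ and load factor $1+\epsilon$.

Once actual loads are bounded, some loss in cost is unavoidable. In the reduction from multiway cut in [14], give each terminal size $0.9c$. Every placement with load factor at most $3/2$ separates the terminals. Finding such a placement with cost at most $\mathrm{OPT}$ is therefore NP-hard.

## 5 Summary

For feasible CCA instances and fixed $\epsilon$, we obtained ratio $O_\epsilon(\sqrt{\log t\log n})$ at load factor $1+\epsilon$, with arbitrary object sizes and node capacities. With node-dependent sizes, the same ratio holds at load factor $2+\epsilon$. Both ratios become constant on graphs that exclude a fixed minor. Any better oracle for weighted small-set expansion, with the same size slack, improves both results directly.

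## References

[1] K. Andreev and H. Räcke. Balanced Graph Partitioning. *Theory of Computing Systems*, 39(6):929–939, 2006.

[2] Approximation Barriers for Directed Steiner Tree, Santa Claus, and Unrelated Machine Makespan. Preprint, arXiv:2612.30711, 2026.

[3] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-Max Graph Partitioning and Small Set Expansion. *SIAM J. on Computing*, 43(2):872–904, 2014. Numbering follows arXiv:1110.4319.

[4] A. E. Feldmann and L. Foschini. Balanced Partitions of Trees and Applications. *Algorithmica*, 71(2):354–376, 2015.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] D. S. Hochbaum and D. B. Shmoys. A Polynomial Approximation Scheme for Scheduling on Uniform Processors: Using the Dual Approximation Approach. *SIAM J. on Computing*, 17(3):539–551, 1988.

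[7] J. Kleinberg and É. Tardos. Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields. In *40th IEEE Symp. on Foundations of Computer Science*, pages 14–23, 1999.

[8] R. Krauthgamer, J. Naor, and R. Schwartz. Partitioning Graphs into Balanced Components. In *20th ACM-SIAM Symp. on Discrete Algorithms*, 2009.

[9] R. Krauthgamer, J. Naor, R. Schwartz, and K. Talwar. Non-Uniform Graph Partitioning. In *25th ACM-SIAM Symp. on Discrete Algorithms*, 2014.

[10] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation Algorithms for Scheduling Unrelated Parallel Machines. *Mathematical Programming*, 46:259–271, 1990.

[11] K. Makarychev and Y. Makarychev. Nonuniform Graph Partitioning with Unrelated Weights. In *41st Int'l Colloquium on Automata, Languages, and Programming*, 2014. arXiv:1401.0699.

[12] N. Olver, H. Räcke, and S. Schmid. Nonuniform Graph Partitioning with Just a Little Flex. In *58th ACM Symp. on Theory of Computing*, 2026.

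[13] D. B. Shmoys and É. Tardos. An Approximation Algorithm for the Generalized Assignment Problem. *Mathematical Programming*, 62:461–474, 1993.

[14] M. Zhong, K. Shen, and J. Seiferas. Correlation-Aware Object Placement for Multi-Object Operations. In *28th IEEE Int'l Conf. on Distributed Computing Systems*, 2008.
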